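# A Short Analysis of Range Search in Hamming Weight Trees on Uniform Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Hamming Weight Tree of Eghbali, Ashtiani and Tahvildari indexes a growing set of binary codes by the Hamming weights of their substrings. Their main theorem bounds the expected cost of an $r$-neighbor query on $n$ uniformly random $p$-bit codes by $O(p\log p\,(\log n)^{4r})$. We give a short, self-contained proof that rests on one union bound and one geometric series. The setting is that $p$ is a power of two, the leaf capacity is constant, the query is fixed in advance, and the dataset is a set, so repeated codes are stored once. For $n\ge512$, the proof gives the stronger bound $O(p\log p\,(\log n)^{2r})$, with a constant that does not depend on $r$. For a variant of the search that always generates the relevant child labels directly, the exponent drops to $r$.

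**Index Terms**—Nearest neighbor search, binary codes, Hamming Weight Tree, average-case analysis

## 1 Introduction

Finding the stored items that lie close to a query is a basic task in retrieval, and large collections are often kept as binary codes to make it cheap. In the *$r$-neighbor problem*, we are given a set of codes in $\{0,1\}^p$ and a query $\mathbf q$, and we must report the codes within Hamming distance $r$ of $\mathbf q$.

Eghbali, Ashtiani and Tahvildari [1], [2] proposed the *Hamming Weight Tree* (HWT) for datasets whose items arrive one at a time. The tree groups codes by their weight, then by the weights of their halves, then of their quarters, and so on. Theorem 1 of [1] states that, on $n$ independent uniform codes, a search has expected cost $O(p\log p\,(\log n)^{4r})$. The shape of the tree is random, its cells have unequal probabilities, and its degrees can be very large. One may therefore ask: *how much must we know about this tree in order to bound the search?*

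This paper shows that one fact is enough: a given label with $d$ entries occurs in the tree with probability at most $n2^{-d}$. The search looks only at labels near that of the query, and a geometric series bounds their number. Multiplying the two estimates gives the same bound at every level. We need no estimate of the height of the tree, no asymptotics of binomial coefficients, no independence between codes, and no distinction between small and large radii. In the setting of [1], the argument also replaces the exponent $4r$ by $2r$.

## 2 Background Review

The HWT was introduced in [2] and developed in [1]; see also the thesis [3]. The data structure and both search options below are due to these authors. The proof of their theorem is in the supplementary material of [1]. We were unable to consult that supplement or the full texts of [2] and [3], so we cannot compare the proofs line by line or exclude shared steps. We know of no other proof, and we use no result of [1], [2] or [3].

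The closest analyses of other structures concern hash tables and tries. Norouzi, Punjani and Fleet [4] study multi-index hashing on uniform codes, balancing the number of probed buckets against their occupancy. Maaß [5] determines the average cost of searching a random trie with mismatches. The idea that a random digital tree becomes sparse once about $\log n$ bits have been used is standard in this area, and we borrow it.

Our counting tool is also classical. The generating function $((1+t)/(1-t))^d$ for the points of $\mathbb Z^d$ by $\ell_1$ norm appears, for example, in [6]. Bounding coefficients by evaluating a generating function at one point is the usual saddle-point bound [7]. Our contribution is to choose that point so that a single inequality covers every level of the HWT and every radius.

## 3 Hamming Weight Tree

We first recall the tree and its search, then bound the work at one node, and finally sum over the levels. Logarithms are to base two. As in [1], $p\ge2$ is a power of two.

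### 3.1 Tree and Search

For $d\in\{1,2,4,\dots,p\}$, cut a code $\mathbf h$ into $d$ consecutive substrings of equal length, and let $Q_d(\mathbf h)\in\mathbb N_0^d$ list their Hamming weights. A node of *width* $d$ has a label $\Phi\in\mathbb N_0^d$ and represents the stored codes with $Q_d(\mathbf h)=\Phi$. The root represents the whole dataset, and its children have width $1$.

A node that represents more than $\tau\ge1$ codes is split, and the children of a node of width $d$ have width $2d$. Only nonempty children are created, and they are kept in a hash table. The dataset is a set, so a node of width $p$ holds one code, and every leaf holds at most $\tau$ codes.

Fix a query $\mathbf q$ and an integer $r\ge0$. A vector $\Phi\in\mathbb Z^d$, or a node with this label, is *promising* if $\|\Phi-Q_d(\mathbf q)\|_1\le r$. The promising vectors of width $d$ do not depend on the data, and their number is

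$$B_d=\#\{\mathbf z\in\mathbb Z^d:\|\mathbf z\|_1\le r\}.$$

The search starts at the root, descends into promising children, and scans each leaf that it reaches. It misses no neighbor, because $\|Q_d(\mathbf h)-Q_d(\mathbf q)\|_1$ is at most the Hamming distance between $\mathbf h$ and $\mathbf q$. At an internal node $\Phi$ of width $d$, it finds the promising children in one of two ways:

- Option 1: Test every existing child.
- Option 2: Generate the promising $\Psi\in\mathbb N_0^{2d}$ with $\psi_{2i-1}+\psi_{2i}=\phi_i$ for all $i$, and look each one up.

The rule in [1] selects Option 1 when the number of children is less than

$$\theta(\Phi)=\sum_{j=0}^{\lfloor r/2\rfloor}\binom{d+j-\|\Phi\|_1-1}{d-1},\tag{1}$$

where we read $\binom ab$ as zero for $a<b$.

Arithmetic operations have unit cost. Handling one code or one label, including a hash-table lookup, costs $O(p)$. The patterns $Q_d(\mathbf q)$ are computed once, at total cost $O(p\log p)$.

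### 3.2 Work at a Single Node

We charge the scan of each leaf to its parent. A brute-force implementation of Option 2 will suffice, so any faster implementation is covered as well.

**Proposition 1.** *A visited internal node of width $d$ is charged $O(\tau pB_{2d})$. The root is charged $O(\tau pB_1)$.*

**Proof.** For Option 2, list all $B_{2d}$ promising vectors and discard those that are not possible child labels. They can be listed at cost $O(p)$ each, by choosing one coordinate at a time within the remaining distance budget.

For Option 1, the $j$th term of (1) is at most $\binom{d+j-1}{d-1}$, the number of vectors in $\mathbb N_0^d$ with sum $j$. Hence $\theta(\Phi)\le B_d\le B_{2d}$, and fewer than $B_{2d}$ children are tested. Evaluating (1) costs $O(p(r+1))$, and $r+1\le B_{2d}$.

In both cases, at most $B_{2d}$ leaves are then scanned, at cost $O(\tau p)$ each. The root is either a leaf or has at most $p+1$ children, labeled by single integers, of which at most $B_1$ are promising. □

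### 3.3 Computational Cost

The following two estimates are all that we need.

**Proposition 2.** *If each of the $n$ codes is uniform on $\{0,1\}^p$, then a fixed $\Phi\in\mathbb Z^d$ labels a node with probability at most $\min\{1,n2^{-d}\}$.*

**Proof.** Take one code and condition on all its bits except the last bit of each of the $d$ substrings. At most one of the $2^d$ equally likely completions has pattern $\Phi$. Now take a union bound over the codes. □

**Proposition 3.** *For $L>1$ and $\lambda=1+\frac{2}{L-1}$, we have $B_d\le L^r\lambda^d$.*

**Proof.** Each vector counted by $B_d$ contributes at least $1$ to the sum

$$\sum_{\mathbf z\in\mathbb Z^d}L^{\,r-\|\mathbf z\|_1}=L^r\Big(\sum_{k\in\mathbb Z}L^{-|k|}\Big)^d=L^r\lambda^d.\qquad\square$$

**Theorem 1 [Search Cost for Uniform Codes].** *Let $p\ge2$ be a power of two, and build the HWT with leaf capacity $\tau$ on the set formed by $n$ random codes, each uniform on $\{0,1\}^p$. Put $L=\max\{9,\log n\}$. For every fixed query and every radius $r$, the expected cost of the search is*

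$$O(\tau\,p\log p\cdot L^{2r}),$$

*where the implied constant is absolute. In particular, for constant $\tau$ and $n\ge8$, it is $O(p\log p\,(\log n)^{4r})$.*

**Proof.** Let $\lambda=1+\frac2{L-1}$. Since $L\ge9$, we have $1<\lambda^3\le(5/4)^3<2$. For every $d$, it follows that

$$\lambda^{3d}\min\{1,n2^{-d}\}\le\lambda^{3L}\le e^{6L/(L-1)}<e^7.\tag{2}$$

The first inequality is immediate for $d\le L$. For $d>L$, it follows from $n2^{-d}\le2^{L-d}\le\lambda^{3(L-d)}$.

There are $B_d$ promising vectors of width $d$. By Propositions 1 and 2, the expected charge to the nodes of this width is at most $O(\tau p)$ times

$$B_d\cdot\min\{1,n2^{-d}\}\cdot B_{2d}\;\le\;L^{2r}\lambda^{3d}\min\{1,n2^{-d}\}\;<\;e^7L^{2r},$$

where we used Proposition 3 and (2). Internal nodes other than the root have one of the $\log p$ widths $1,2,\dots,p/2$. The root is charged $O(\tau pB_1)=O(\tau pL^r)$. Summing gives the first bound. The second follows because $L\le(\log n)^2$ for $n\ge8$. □

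This proves Theorem 1 of [1], whose bound is asymptotic in $n$. For $n\ge512$, we have $L=\log n$, so the exponent is halved.

*Repeated codes.* Suppose that all copies of a repeated code are stored and reported. Only leaves of width $p$ can then exceed the capacity, and the expected number of copies in the promising ones is at most $n2^{-p}B_p$. If $n\le2^p$, this is less than $e^7L^r$ by Proposition 3 and (2), so Theorem 1 still holds. Without a restriction on $n$, no algorithm that lists copies can meet the bound, since already for $r=0$ it must list $n2^{-p}$ copies on average.

## 4 Direct Generation of Labels

This section is not needed for Theorem 1. One of the two factors $L^r$ above comes from allowing every node to examine a whole ball of labels. It disappears if each node generates only its own promising child labels.

**Proposition 4.** *At a promising node $\Phi$ of width $d<p$, Option 2 has at least one label to generate, and its labels can be generated at cost $O(p)$ each.*

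**Proof.** Write $Q_{2d}(\mathbf q)=[a_1,b_1,\dots,a_d,b_d]$, and let $I_i$ be the closed interval with endpoints $a_i$ and $\phi_i-b_i$. The possible child labels are $\Psi=[x_1,\phi_1-x_1,\dots,x_d,\phi_d-x_d]$ with integers $0\le x_i\le\phi_i$. We have

$$|x_i-a_i|+|\phi_i-x_i-b_i|=|a_i+b_i-\phi_i|+2\operatorname{dist}(x_i,I_i).$$

Summing over $i$, we see that $\Psi$ is promising exactly when

$$\sum_{i=1}^d\operatorname{dist}(x_i,I_i)\le\Big\lfloor\frac{r-\|\Phi-Q_d(\mathbf q)\|_1}{2}\Big\rfloor.\tag{3}$$

The right side is nonnegative. Each $I_i$ meets $[0,\phi_i]$, because $a_i\ge0$ and $\phi_i-b_i\le\phi_i$.

Choose $x_1,\dots,x_d$ in turn, within the budget left in (3). At each step, the allowed values form a nonempty integer interval whose endpoints take constant time to compute. The enumeration therefore has no dead ends and takes $O(d)$ steps per label. □

**Theorem 2 [Search Cost with Direct Generation].** *In the setting of Theorem 1, suppose that the search always uses Option 2, implemented as in Proposition 4. Then its expected cost is $O(\tau\,p\log p\cdot L^r)$, where the implied constant is absolute.*

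**Proof.** A promising vector of width $2d$ determines its parent label, by adding its entries in pairs. It is generated at most once, and only if that parent occurs in the tree. The expected number of generated labels of width $2d$ is therefore at most

$$B_{2d}\min\{1,n2^{-d}\}\le L^r\lambda^{2d}\min\{1,n2^{-d}\}<e^7L^r.$$

Each label costs $O(\tau p)$, including a possible leaf scan. Sum over the $\log p$ widths and add the charge $O(\tau pL^r)$ of the root. □

The exponent $r$ cannot be lowered in general. For $n=2^p$ independent uniform draws, each code is present with probability at least $1-1/e$. The expected number of neighbors is then at least $(1-1/e)\binom pr$. For fixed $r$ and growing $p$, writing them out bit by bit takes $\Omega(p(\log n)^r)$ steps.

## 5 Conclusion

We derived the average-case search bound for the Hamming Weight Tree on uniform codes from two estimates: the probability that a label occurs, and the number of labels near the query. The same estimates reduce the exponent of $\log n$ from $4r$ to $2r$ for the original switching rule, and to $r$ when child labels are always generated directly. The distribution of the data enters these bounds only through Proposition 2. It would be interesting to know whether codes produced by learned hash functions satisfy a comparable estimate.
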